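\documentclass[aps,amsmath,onecolumn,amssymb]{revtex4}
\usepackage{amsthm,amsfonts,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\List}{\textsc{List}}
\newcommand{\Probe}{\textsc{Probe}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]{\it Proof of~#1.}}{\qed\end{trivlist}}

\begin{document}
\title{Optimal Quantum Perceptron Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a constant factor, the number of quantum queries needed to train a perceptron. For $N$ unit vectors with margin $\gamma$ and failure probability $\epsilon$, the optimal expected number is $\Theta(\min\{N,\sqrt{N}/\gamma+\sqrt{N\log(1/\epsilon)}\})$. This closes the gap between the bounds $\Omega(\sqrt N)$ and $O(\sqrt N\gamma^{-2}\log(1/\epsilon\gamma^2))$ of Wiebe, Kapoor and Svore. Our algorithm uses their one-bit misclassification oracle, and its cost involves neither the dimension nor any logarithm of $N$ or $\gamma$. We also settle two more demanding tasks. Given coherent access to the training vectors, coming within a factor $1-\delta$ of the maximum margin takes $\Theta(\min\{N,\sqrt{N/\delta}/\gamma\})$ queries. For data that need not be separable and have squared hinge loss at most $\nu$, making $O(\nu)$ errors takes $\Theta(\min\{N,\sqrt N/\gamma,\sqrt{N/\nu}/\gamma^2\})$ queries.
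\end{abstract}
\maketitle

\section{Introduction}

Many quantum learning algorithms accelerate one step of a classical iteration and leave the number of iterations unchanged. This gives provable speedups, but it does not reveal how much a quantum computer can save on the task as a whole. The perceptron~\cite{Ros58} is simple enough that one can hope for an exact answer.

Wiebe, Kapoor and Svore~\cite{WKS16} used Grover's search to locate each of the at most $1/\gamma^2$ mistakes that the classical perceptron makes on data with margin $\gamma$~\cite{Nov62}. Their Theorem~1 places the cost of separating $N$ examples, with failure probability $\epsilon$, between $\Omega(\sqrt N)$ and $O(\sqrt N\gamma^{-2}\log(1/\epsilon\gamma^2))$ queries. Better scalings in $\gamma$ were announced on the basis of sampling from the version space~\cite{WKS16,RDK22,LSB24}, including $\sqrt N/\gamma$ up to logarithms in~\cite{RDK22}. Sun et al.~\cite{SRDK25} have since shown that the probability estimate behind these claims fails in general dimension.

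Other approaches come from optimization. In dimension $D$, cutting plane methods use $\tilde O(D\sqrt N)$ queries~\cite{AG23,SRDK25}, and a quantum form of Clarkson's algorithm uses $\tilde O(D^3\sqrt N)$~\cite{OV25}. Li, Chakrabarti and Wu~\cite{LCW19} charge for individual coordinates, which is a different cost model, and their bound has leading term $\sqrt N/\gamma^4$. The closest dimension-free result that we know of is due to Wang, Zhang and Li~\cite{WZL24}. They minimize the maximum of $N$ convex losses to accuracy $\varepsilon$ with $\tilde O(\sqrt N\varepsilon^{-5/3}+\varepsilon^{-8/3})$ queries to the values of the losses. Taking $\varepsilon=\gamma/2$ yields a separating hyperplane.

We give three algorithms, each with a lower bound that matches it up to a constant factor. The first separates the data with $O(\sqrt N/\gamma)$ queries to the oracles of~\cite{WKS16}, in which the only information available in superposition is whether an example is misclassified. The second comes within a factor $1-\delta$ of the maximum margin, at a cost that grows only as $1/\sqrt\delta$. The third removes the assumption of separability.

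Several ingredients are borrowed. We maintain a working set of examples, as Clarkson does~\cite{Cla95}, measure progress by the norm of its shortest separator, as Li and Long do~\cite{LL02}, and output an average of hypotheses, as Freund and Schapire do~\cite{FS99}. Charging large violations to a quadratic potential is the idea of width reduction~\cite{CKMST11}. Checking for drift on geometrically spaced time scales is familiar from robust interior point methods~\cite{LV21}. Our search routine adapts the recursion of H{\o}yer, Mosca and de~Wolf~\cite{HMW03}. The lower bounds use standard methods~\cite{Amb02,BCWZ99} and resemble the $\Omega(\sqrt{ND})$ bound for linear programs presented in~\cite{AG23}. Our main contribution is a training scheme in which the costs of all scales form convergent geometric series.

We begin with background on margins and on Grover's search. The three algorithms and their analyses follow, one per section, and the technical lemmas are proved in the appendix.

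\section{Background}

\subsection{Perceptrons and Margins}

The training set consists of unit vectors $\phi_1,\ldots,\phi_N\in\mathbb{R}^D$ with labels $y_i\in\{\pm1\}$, where $N\ge2$. We write $[N]=\{1,\ldots,N\}$, $a_+=\max\{a,0\}$ and
\[
x_i=y_i\phi_i,\qquad \ell_i(w)=1-w^Tx_i .
\]
We call $\ell_i(w)$ the \emph{loss} of example $i$. The weights $w$ misclassify the example if $w^Tx_i\le0$, or equivalently if $\ell_i(w)\ge1$. The margin of $w\neq0$ is $\min_i w^Tx_i/\|w\|$, and $\gamma^*$ denotes the largest margin of any $w$. Until Section~\ref{sec:soft} we are promised that $\gamma^*\ge\gamma$ for a known $\gamma\in(0,1/2]$.

For $S\subseteq[N]$, let $v_S$ be the shortest vector with $\ell_i(v_S)\le0$ for all $i\in S$. Then $v_\emptyset=0$, and $u:=v_{[N]}$ is the maximum margin separator, with $\|u\|=1/\gamma^*$. Since $v_S$ is the projection of the origin onto a convex set, $S\subseteq S'$ implies $v_S^T(v_{S'}-v_S)\ge0$. For $i\in S'$ we also have $\ell_i(v_S)\le(v_{S'}-v_S)^Tx_i$. Therefore
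\begin{equation}
\|v_{S'}\|^2-\|v_S\|^2\ \ge\ \|v_{S'}-v_S\|^2\ \ge\ \ell_i(v_S)_+^2\qquad(S\subseteq S',\ i\in S').
\label{eq:gain}
\end{equation}
In particular, $\|v_S\|$ is nondecreasing in $S$ and never exceeds $\|u\|$.

\subsection{Grover's Search}

Grover's search and amplitude amplification~\cite{Gro96,BHMT02} rest on one identity. If $\psi$ is a unit vector, $P$ is a projector and $q=\|P\psi\|^2$, then
\begin{equation}
(2\psi\psi^\dagger-\openone)(\openone-2P)\psi=(3-4q)P\psi+(1-4q)(\openone-P)\psi .
\label{eq:grover}
\end{equation}
No amplitude grows by more than a factor of $3$, and the marked amplitudes nearly triple when $q$ is small.

We use two results of Buhrman, Cleve, de~Wolf and Zalka~\cite{BCWZ99} (see also~\cite{dW08}), valid for $0<\epsilon\le1/3$.
\begin{itemize}
\item[(G1)] If any of $N$ items is marked, then a marked item can be found with probability at least $1-\epsilon$ using $O(\sqrt{N\log(1/\epsilon)})$ queries. An unmarked item is never reported.
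\item[(G2)] A polynomial that is within $\epsilon$ of the OR function on $\{0,1\}^N$ has degree $\Omega(\min\{N,\sqrt{N\log(1/\epsilon)}\})$.
\end{itemize}
We also use Hoeffding's inequality, most often in the following form. If each of $r$ trials succeeds with probability at least $1/2$ given the past, then fewer than $r/4$ succeed with probability at most $e^{-r/8}$.

\section{Averaged quantum perceptron}

We adopt the oracles of~\cite{WKS16}. The classical oracle $U^c$ returns the example at a given address, and the unitary $U$ loads examples in superposition. The misclassification oracle acts on addresses as
\[
F_w|i\rangle=(-1)^{f_w(i)}|i\rangle,
\]
where $f_w(i)=1$ exactly when $w^Tx_i\le0$. It can be built from $U$ and $U^\dagger$, but it reveals only one bit about each example. A call to any of these oracles, possibly controlled, counts as one query. Operations on data that have already been read are not queries, and real arithmetic is taken to be exact. In our algorithms the vector $w$ in $F_w$ is always classical.

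The algorithm needs two subroutines, whose guarantees are given in Lemmas~\ref{lem:search} and~\ref{lem:list}. If at least $m$ examples have a large loss, then $\Search$ finds one at cost about $\sqrt{N/m}$. If at most $m$ do, then $\List$ finds all of them at cost about $\sqrt{Nm}$. For $m=1/\gamma^2$, a budget of $\sqrt N/\gamma$ pays for all the searches that~\eqref{eq:gain} permits, but for only a constant number of lists. This is the obstacle to a direct approach, because fitting the listed examples can create new mistakes, and this can happen many times.

We therefore do not try to make any single $v_S$ separate the data. We collect vectors $w_1,\ldots,w_J$ of the form $v_S$, each having few examples of large loss, and return their average. We also audit averages of consecutive $w_t$, and store in $S$ every example whose loss is building up. A stored example has nonpositive loss from then on. Short stretches must be audited often, but only a very large loss can matter on a short stretch, and such losses are rare.

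The inputs are a stored set $S$, a tolerance $\tau\in(0,1/2]$ and a number $B\in[2,N]$. We set
\[
K=\lceil\log_{12}B\rceil,\qquad J=3^K,\qquad r=\lceil32\ln(100J)\rceil,
\]
and, for $k=0,\ldots,K$,
\[
\rho_k=2^k\tau/20,\qquad m_k=B/12^k,\qquad \omega_k=B\tau^2/\rho_k^2 .
\]
We write $\Probe(k)$ for $\Search([N]\setminus S,\,v_S,\,\rho_k/2,\,\rho_k,\,m_k)$. For $1\le k\le K$, we cut $\{1,\ldots,J\}$ into $3^k$ intervals of equal length and call them the \emph{windows of depth $k$}. The average of $w_t$ over a window $I$ is denoted $w_I$.

\begin{algorithm}[H]
\caption{Averaged quantum perceptron training}
\label{alg:main}
\begin{algorithmic}
\STATE $t\gets0$.
\WHILE{$t<J$}
\STATE Begin a round by drawing an action at random: each $k\in\{0,\ldots,K\}$ has weight $\omega_k$, and ``test'' has weight $J$.
\IF{the action is a number $k$}
\STATE Run $\Probe(k)$. If it returns an address, add that address to $S$.
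\ELSE
\STATE Run each of $\Probe(0),\ldots,\Probe(K)$ a total of $r$ times, leaving $S$ unchanged.
\IF{each of them returned an address fewer than $r/4$ times}
\STATE Accept: $t\gets t+1$ and $w_t\gets v_S$.
\FOR{each window $I$ that ends at $t$, with $k$ its depth}
\STATE Audit: $S\gets S\cup\List([N]\setminus S,\,w_I,\,2\rho_k,\,\lceil2m_k\rceil,\,1/(150J))$.
\ENDFOR
\ENDIF
\ENDIF
\ENDWHILE
\STATE Return $S$ and $w=\frac1J\sum_{t=1}^Jw_t$.
\end{algorithmic}
\end{algorithm}

The constants are chosen so that $2<3<\sqrt{12}<4$. The first inequality makes the losses that escape the audits summable over depths. The second does the same for the cost of the audits, and the third for the cost of the probes.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/3$. Given $N$ unit vectors separated by a margin of at least $\gamma$, the optimal expected number of queries for finding $w$ that, with probability at least $1-\epsilon$, classifies all of them correctly is
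\[
N_{\rm quant}\in\Theta\left(\min\left\{N,\ \frac{\sqrt N}{\gamma}+\sqrt{N\log\frac1\epsilon}\right\}\right).
\]
The upper bound uses only $F_w$ and $U^c$ and holds in every dimension. The lower bound holds for $D\ge1/\gamma^2$, even if $U$ is available. Moreover, $O(\frac{\sqrt N}{\gamma}\log\frac1\epsilon)$ queries to $F_w$ and $U^c$ suffice if the bound must hold on every execution.
\end{theorem}

The expectation is over the randomness of the algorithm on a worst-case training set. Classical algorithms need $\Omega(N)$ queries~\cite{WKS16}, so for constant $\epsilon$ and in high dimension there is an asymptotic quantum advantage exactly when $N\gg1/\gamma^2$. The improvement over~\cite{WKS16} does cost memory. We store $O(1/\gamma^2)$ examples, solve quadratic programs on them classically, and look up their addresses in superposition.

The proof relies on four lemmas, which are proved in the appendix. The first two specify the subroutines. Although $F_w$ reports only a sign, they compare losses with nonzero thresholds, and they do so without the logarithmic overhead of ordinary error reduction.

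\begin{lemma}\label{lem:search}
Let $A\subseteq[N]$ be a known set, $0<a<b$ and $0<m\le N$. There is a procedure $\Search(A,w,a,b,m)$ that returns either nothing or an address $i\in A$ with $\ell_i(w)\ge a$, together with its example. It has the following properties.
\begin{itemize}
\item[(i)] If at least $m$ addresses in $A$ have $\ell_i(w)\ge b$, it returns an address with probability at least $1/2$.
\item[(ii)] Any fixed address is returned with probability at most $c_0/m$, where $c_0$ is an absolute constant.
\item[(iii)] It makes $O(\kappa\sqrt{N/m})$ queries, where $\kappa=(1+b)^2/(b-a)^2$ using $F_w$ and $U^c$, and $\kappa=1$ using $U$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:list}
Let $A\subseteq[N]$ be a known set, $\rho>0$, $1\le M\le N$ and $0<\eta\le1/2$. There is a procedure $\List(A,w,\rho,M,\eta)$ that returns a set of addresses $i\in A$ with $\ell_i(w)\ge\rho$, together with their examples. If $A$ contains at most $M$ such addresses, then with probability at least $1-\eta$ the output includes every $i\in A$ with $\ell_i(w)\ge2\rho$. The procedure always makes
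\[
O\big(\kappa\big[\sqrt{NM}+\sqrt N\log^5(M/\eta)\big]\big)
\]
queries, where $\kappa=(1+1/\rho)^2$ using $F_w$ and $U^c$, and $\kappa=1$ using $U$.
\end{lemma}

The third lemma analyzes the training algorithm.

\begin{lemma}\label{lem:train}
With a suitable cap on its number of queries, Algorithm~\ref{alg:main} makes $O(\kappa\sqrt{NB})$ queries, where $\kappa=\tau^{-2}$ using $F_w$ and $U^c$, and $\kappa=1$ using $U$. Its output always satisfies $\|w\|\le\|v_S\|$. If the initial stored set $S_0$ obeys
\begin{equation}
\|u\|^2-\|v_{S_0}\|^2\le B\tau^2,
\label{eq:promise}
\end{equation}
then with probability at least $9/10$ we have $\ell_i(w)\le\tau$ for all $i$, and $|S\setminus S_0|\in O(B)$.
\end{lemma}

The last lemma is used for the lower bounds. A \emph{$(q,n)$-string} consists of $q$ blocks of $n$ positions. In block $j$, one position holds a sign $s_j\in\{\pm1\}$ and the rest are blank.

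\begin{lemma}\label{lem:signs}
Let $n\ge2$. Suppose that a quantum algorithm queries a uniformly random $(q,n)$-string at most $T$ times and guesses an expected fraction of at least $3/5$ of the signs correctly. Then $T\ge q\sqrt{n-1}/200$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:main}}
Reading the whole training set costs $N$ queries, so for the upper bounds we may assume $N\ge4/\gamma^2$. Apply Lemma~\ref{lem:train} with $S_0=\emptyset$, $\tau=1/2$ and $B=4/\gamma^2$. One run costs $O(\sqrt N/\gamma)$ queries, and with probability at least $9/10$ it produces a candidate with $w^Tx_i\ge1/2$ for all $i$.

Check the candidate by looking for a mistake using (G1). Output it if no mistake is found, and otherwise start again. A correct candidate is never rejected. Hence the expected number of candidates is at most $10/9$, and the expected number of incorrect ones is at most $1/9$. Each incorrect candidate is output with probability at most $\epsilon$. This proves the bound on the expected cost.

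To bound the cost of every execution, keep one candidate and repeat the following step $O(\log(1/\epsilon))$ times: look for a mistake using (G1) with error $1/3$, and draw a new candidate if one is found. A correct candidate is kept forever, and each step replaces an incorrect candidate by a correct one with probability at least $3/5$.

For the lower bound, let $q=\min\{\lfloor\gamma^{-2}\rfloor-1,\lfloor N/2\rfloor\}$ and $n=\lfloor N/q\rfloor$, and let $e_0,\ldots,e_q$ be orthonormal. Encode a $(q,n)$-string by taking $x_i=s_je_j$ at the position of the sign $s_j$, and $x_i=e_0$ at all other addresses. The vector $e_0+\sum_js_je_j$ has margin $1/\sqrt{q+1}\ge\gamma$. Every separator reveals all the signs, since $s_jw^Te_j>0$. An algorithm of expected cost $Q$, stopped after $20Q$ queries, succeeds with probability at least $2/3-1/20>3/5$. Lemma~\ref{lem:signs} therefore gives
\[
Q\in\Omega(\sqrt{Nq})=\Omega(\min\{N,\sqrt N/\gamma\}).
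\]

This covers the term involving $\epsilon$ unless $\epsilon\le1/12$, which we now assume. For $z\in\{0,1\}^N$ and $s\in\{\pm1\}$, let $x_i=e_0$ if $z_i=0$ and $x_i=se_1$ if $z_i=1$. The margin is at least $1/\sqrt2$. Let $p(z)$ be the probability that the algorithm halts within $2Q$ queries and outputs $w$ with $sw^Te_1\le0$. The data for $z=0$ do not depend on $s$, so we can choose $s$ such that $p(0)\ge1/4$. For $z\ne0$ such an output is incorrect, so $p(z)\le\epsilon$. The function $p$ is a polynomial of degree at most $4Q$~\cite{BBCMW01}, and $1-p/p(0)$ is within $4\epsilon$ of OR. By (G2), $Q\in\Omega(\min\{N,\sqrt{N\log(1/\epsilon)}\})$. The larger of the two lower bounds has the claimed order.
\end{proofof}

\section{Quantum maximum margin perceptron}

A support vector machine seeks the separator of largest margin. One run of Algorithm~\ref{alg:main} with $\tau=\delta$ comes within a factor $1-\delta$ of that margin, at cost $O(\sqrt N/(\delta\gamma))$. The dependence on $\delta$ can be improved quadratically. By~\eqref{eq:promise}, the algorithm pays only for the growth of $\|v_S\|^2$ that is still to come, and a run at a coarse tolerance leaves little growth for the next run.

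\begin{theorem}\label{thm:margin}
Let $0<\delta\le1/2$ and $0<\epsilon\le1/3$. Given access through $U$ to $N$ unit vectors with $\gamma^*\ge\gamma$, the optimal expected number of queries for finding, with probability at least $1-\epsilon$, a vector of margin at least $(1-\delta)\gamma^*$ is
\[
\Theta\left(\min\left\{N,\ \frac1\gamma\sqrt{\frac N\delta}+\sqrt{N\log\frac1\epsilon}\right\}\right).
\]
The upper bound holds in every dimension, and the lower bound holds for $D\ge1/(\delta\gamma^2)$.
\end{theorem}

\begin{proof}
For the upper bound we may assume $N\ge8/(\delta\gamma^2)$. Start from $S=\emptyset$ and let $L=\lceil\log_2(1/\delta)\rceil$. In phase $l=1,\ldots,L$, run Algorithm~\ref{alg:main} a total of $L-l+1$ times with $\tau=2^{-l}$ and $B=2^{l+2}/\gamma^2$, passing the stored set from each run to the next.

Condition~\eqref{eq:promise} holds in phase $1$. Suppose that some run in phase $l$ returns $w$ with all losses at most $\tau$. Then $w/(1-\tau)$ has nonpositive loss on every example, so $(1-\tau)\|u\|\le\|w\|\le\|v_S\|$. It follows that
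\[
\|u\|^2-\|v_S\|^2\le2\tau\|u\|^2\le2^{1-l}/\gamma^2 .
\]
This is condition~\eqref{eq:promise} for phase $l+1$, and it remains true as $S$ grows. Every phase thus has a successful run, except with probability at most $\sum_{j\ge1}10^{-j}=1/9$. The total cost is of order
\[
\sum_{l=1}^L(L-l+1)\frac{\sqrt{N2^l}}{\gamma}\in O\left(\frac1\gamma\sqrt{\frac N\delta}\right).
\]
The last output always has $\|w\|\le1/\gamma^*$, so its margin is at least $(1-\delta)\gamma^*$ whenever all its losses are at most $\delta$. We check this condition using (G1) and restart if it fails, as in Theorem~\ref{thm:main}.

The lower bound of Theorem~\ref{thm:main} applies here as well. It remains to prove the bound $\Omega(\min\{N,\sqrt{N/\delta}/\gamma\})$ for $\delta\le1/4$. Let
\[
q=\min\{\lfloor1/(8\delta\gamma^2)\rfloor,\lfloor N/2\rfloor\},\qquad n=\lfloor N/q\rfloor,\qquad\beta=(1-2\delta)\gamma .
\]
Encode the sign $s_j$ by $\beta e_0+s_j\sqrt{1-\beta^2}\,e_j$, and use $e_0$ at all other addresses. The unit vector
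\[
(1-2\delta)e_0+\sqrt{4\delta(1-\delta)/q}\ \sum_js_je_j
\]
has inner product at least $1/2$ with $e_0$. Its inner product with each other example is at least $(1-4\delta)\gamma+\frac32\sqrt{\delta/q}\ge\gamma$. Hence $\gamma^*\ge\gamma$. On the other hand, a vector with $s_jw^Te_j\le0$ for some $j$ has margin at most $\beta<(1-\delta)\gamma$. A valid output therefore reveals every sign, and Lemma~\ref{lem:signs} gives the bound $\Omega(\sqrt{Nq})$ as before.
\end{proof}

For comparison, the algorithm of~\cite{WZL24} with $\varepsilon=\delta\gamma$ has leading term $\sqrt N(\delta\gamma)^{-5/3}$. Coresets for the maximum margin have size $O(1/(\delta\gamma^2))$~\cite{GJ09}. Theorem~\ref{thm:margin} thus says that training costs no more, up to a constant, than collecting that many examples would cost if they were marked in advance.

\section{Quantum soft margin perceptron}
\label{sec:soft}

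We now drop the promise of separability, keeping $\gamma\in(0,1/2]$ as a parameter. Following~\cite{FS99}, we measure the distance from separability by the squared hinge loss. We assume that some vector $u_0$ satisfies
\begin{equation}
\|u_0\|\le1/\gamma,\qquad\sum_{i=1}^N\ell_i(u_0)_+^2\le\nu ,
\label{eq:soft}
\end{equation}
where $\nu$ is known. Such a vector makes at most $\nu$ errors, and our goal is to make $O(\nu)$.

\begin{theorem}\label{thm:soft}
There is an absolute constant $C$ such that the following holds for $1\le\nu\le N/(40C)$. Given $N$ labeled unit vectors satisfying~\eqref{eq:soft}, the number of queries needed to find, with probability at least $2/3$, a vector that misclassifies at most $C\nu$ of them is
\[
\Theta\left(\min\left\{N,\ \frac{\sqrt N}{\gamma},\ \frac1{\gamma^2}\sqrt{\frac N\nu}\right\}\right).
\]
The upper bound uses only $F_w$ and $U^c$ and holds in every dimension. The lower bound holds for $D\ge1/\gamma^2$, even if $U$ is available and the data are separable with margin $\gamma$.
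\end{theorem}

\begin{proof}
With $N$ queries we can read the data and compute a vector satisfying~\eqref{eq:soft}. We may therefore assume $N\ge8/\gamma^2$ for the upper bound. Let $C=\max\{8,100c_0\}$.

Suppose first that $\nu\le1/\gamma^2$. We use the augmentation of~\cite{FS99}. Put $\lambda=\gamma\sqrt\nu\le1$ and $\tilde x_i=(x_i,\lambda e_i)\in\mathbb{R}^D\oplus\mathbb{R}^N$. The vector with first component $u_0$ and second component $(\ell_i(u_0)_+/\lambda)_{i\in[N]}$ has nonpositive loss on every $\tilde x_i$, and its squared norm is at most $2/\gamma^2$. Run Algorithm~\ref{alg:main} on the augmented examples with $S_0=\emptyset$, $\tau=1/2$ and $B=8/\gamma^2$.

Two points must be checked before Lemma~\ref{lem:train} can be applied. First, $v_S$ lies in the span of the stored examples, so its second component is supported on $S$. The same holds for every $w_I$. On $[N]\setminus S$ the augmented loss is therefore the ordinary loss of the first component, and $\Search$ and $\List$ can be run with the original oracles. Second, $\|\tilde x_i\|^2\le2$, so~\eqref{eq:gain} holds with its last term halved. The proof of Lemma~\ref{lem:train} uses only this weaker form.

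With probability at least $9/10$, and at cost $O(\sqrt N/\gamma)$, we thus obtain $(w,\zeta)$ with $\|\zeta\|^2\le2/\gamma^2$ and $w^Tx_i+\lambda\zeta_i\ge1/2$ for all $i$. Each error of $w$ forces $\zeta_i\ge1/(2\lambda)$, so there are at most $8\lambda^2/\gamma^2=8\nu$ errors.

Suppose next that $\nu>1/\gamma^2$. Here the ordinary perceptron rule suffices. Start from $w=0$ and perform $T=\lceil100/\gamma^2\rceil$ steps. In each step, call $\Search([N],w,1/2,1,C\nu)$ and, if it returns $i$, set $w\gets w+x_i$. Such an update changes $\|w-2u_0\|^2$ by
\[
1+2w^Tx_i-4u_0^Tx_i\ \le\ -2+4\ell_i(u_0)\ \le\ -1+4\ell_i(u_0)_+^2 .
\]
By Lemma~\ref{lem:search}(ii) and~\eqref{eq:soft}, the expected number of updates is at most $4/\gamma^2+4Tc_0/C\le T/10$. By Lemma~\ref{lem:search}(i), a step that begins with at least $C\nu$ errors makes an update with probability at least $1/2$. The vector held at the start of a uniformly random step therefore has fewer than $C\nu$ errors with probability at least $4/5$. The cost is $O(\gamma^{-2}\sqrt{N/\nu})$.

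For the lower bound, let $q=\min\{\lfloor\gamma^{-2}\rfloor-1,\lfloor N/4\rfloor\}$, $h=\lceil10C\nu/q\rceil$ and $n=\lfloor N/(qh)\rfloor$. Since $qh\le10C\nu+q\le N/2$, we have $n\ge2$. Encode a $(q,n)$-string as in Theorem~\ref{thm:main}, but repeat each position at $h$ addresses. A vector with at most $C\nu$ errors gets at most $q/10$ signs wrong, so the expected fraction of correct signs is at least $\frac23\cdot\frac9{10}=\frac35$. Lemma~\ref{lem:signs} gives the bound
\[
\Omega(\sqrt{Nq/h})=\Omega\big(\min\{\sqrt{Nq},\,q\sqrt{N/\nu}\}\big),
\]
which has the claimed order.
\end{proof}

\section{Conclusion}

We have found the dimension-free quantum query complexity of three forms of perceptron training: separating the data, nearly maximizing the margin, and learning from inseparable data. For separable data, the quadratic speedup of Grover's search applies to the whole product $N/\gamma^2$ of the size of the training set and the mistake bound. At this cost the failure probability can be made as small as $e^{-1/\gamma^2}$, and tolerating up to a constant times $1/\gamma^2$ errors saves only a constant factor.

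Several questions remain. Our dependence on $\epsilon$ is tight for the expected cost, and we have not determined it when the cost is bounded on every execution. We do not know whether Theorem~\ref{thm:margin} holds with $F_w$ and $U^c$ in place of $U$. Finally, our results concern queries, and it would be interesting to know whether storing about $1/\gamma^2$ examples is necessary to attain them.

\appendix
\section{Proofs}

\begin{proofof}{Lemma~\ref{lem:search}}
Let $A^+=\{i\in A:\ell_i(w)\ge b\}$ and $A^-=\{i\in A:\ell_i(w)<a\}$.

We first build noisy filters from the misclassification oracle. Let $\sigma=1+b$ and $g\sim\mathcal N(0,\openone)$. Because $x_i$ is a unit vector, $w+\sigma g$ misclassifies it with probability $G((\ell_i(w)-1)/\sigma)$, where $G$ is the standard normal distribution function. Both $(a-1)/\sigma$ and $(b-1)/\sigma$ lie in $[-1,1]$, where $G'\ge1/5$. The values of $G$ at these two points thus differ by at least $1/(5\sqrt\kappa)$.

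For $l\ge1$, filter $l$ consists of $\lceil350\kappa l\rceil$ independent vectors $g$, which are drawn classically and then fixed. An address passes the filter if the fraction of these vectors for which it is misclassified is at least the midpoint of the two values of $G$. By Hoeffding's inequality, a given address in $A^+$ fails, or a given address in $A^-$ passes, with probability at most $e^{-7l}\le10^{-3l}$. If $U$ is available, we instead let every filter be the exact test $\ell_i(w)\ge b$, which satisfies the same bounds.

Let $A_0=A$, let $A_l$ be the set of addresses in $A$ that pass filters $1,\ldots,l$, and let $P_l$ project onto $A_l$. The reflection $\openone-2P_l$ is implemented exactly with $O(\kappa l^2)$ queries, by computing the answers into ancillas and then uncomputing them. Following~\cite{HMW03}, define
\[
\psi_0=\frac1{\sqrt N}\sum_{i=1}^N|i\rangle,\qquad
\psi_{l+1}=(2\psi_l\psi_l^\dagger-\openone)(\openone-2P_{l+1})\psi_l .
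\]
The cost $T_l$ of preparing $\psi_l$ obeys $T_{l+1}\le3T_l+O(\kappa(l+1)^2)$, so $T_l\in O(\kappa3^l)$. Let $L\ge0$ be the least integer with $9^L\ge N/m$. An \emph{attempt} draws the filters, prepares and measures each of $\psi_0,\ldots,\psi_L$, and reads the observed examples. It returns one that lies in $A\setminus A^-$, if there is any. The cost is $O(\kappa3^L)=O(\kappa\sqrt{N/m})$. By~\eqref{eq:grover}, every amplitude of $\psi_l$ has modulus at most $3^l/\sqrt N$, so a fixed address is observed with probability $O(9^L/N)=O(1/m)$.

Now suppose that $|A^+|\ge m$. Over the choice of the filters,
\[
\E\sum_{l<L}\frac{9^l|A_{l+1}\cap A^-|}{N}\le\sum_{l\ge0}9^l10^{-3(l+1)}=\frac1{991},
\qquad \E|A^+\setminus A_L|\le\frac{|A^+|}{999}.
\]
By Markov's inequality, with probability at least $1/2$ the sum on the left is at most $1/16$ and $|A^+\cap A_L|\ge m/2$. Fix filters with these two properties.

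By~\eqref{eq:grover}, $\psi_l$ has the same amplitude $\alpha_l$ on all of $A_l$, where
\[
\alpha_0=N^{-1/2},\qquad\alpha_{l+1}=(3-4q_l)\alpha_l,\qquad q_l=\alpha_l^2|A_{l+1}| .
\]
Measuring $\psi_l$ succeeds with probability at least $p_l:=\alpha_l^2|A_l\setminus A^-|$. We claim that $\sum_{l\le L}p_l\ge1/16$. Otherwise, the inequality $q_l\le p_l+9^l|A_{l+1}\cap A^-|/N$ gives $\sum_{l<L}q_l\le1/8$, and hence
\[
\alpha_L=\frac{3^L}{\sqrt N}\prod_{l<L}\Big(1-\frac43q_l\Big)\ge\frac56\cdot\frac{3^L}{\sqrt N}.
\]
Then $p_L\ge\frac{25}{36}\cdot\frac{9^L}{N}\cdot\frac m2\ge\frac{25}{72}$, which is a contradiction.

The measurements are independent given the filters, so an attempt succeeds with probability at least $\frac12(1-e^{-1/16})$. A constant number of independent attempts gives (i) while preserving (ii) and (iii).
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:list}}
Let $s_*=\lceil\log_2(2M)\rceil$, and for $0\le s\le s_*$ define
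\[
\theta_s=\rho\Big(2-\frac1{s+1}\Big),\qquad\mu_s=\frac{2M}{2^s}.
\]
Let $A'$ denote the set of addresses in $A$ that have not yet been returned. Stage $s=1,\ldots,s_*$ makes $t_s=\lceil4\mu_{s-1}+8\ln(s_*/\eta)\rceil$ calls to $\Search(A',w,\theta_{s-1},\theta_s,\mu_s)$, updating $A'$ after each call. Every address returned has loss at least $\rho$.

Let $H_s$ be the statement that, after stage $s$, fewer than $\mu_s$ addresses in $A'$ have loss at least $\theta_s$. The hypothesis of the lemma gives $H_0$. Assume $H_{s-1}$. Say that a call in stage $s$ is \emph{good} if it returns an address, or if fewer than $\mu_s$ addresses in $A'$ had loss at least $\theta_s$ when it began. Given the past, each call is good with probability at least $1/2$.

If $H_s$ fails, then every good call removed from $A'$ an address with loss at least $\theta_{s-1}$. By $H_{s-1}$, there were then fewer than $\mu_{s-1}\le t_s/4$ good calls. This has probability at most $e^{-t_s/8}\le\eta/s_*$. Hence $H_{s_*}$ holds with probability at least $1-\eta$. Since $\mu_{s_*}\le1$ and $\theta_{s_*}<2\rho$, it implies that the list is complete.

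Finally, $\theta_s-\theta_{s-1}=\rho/(s(s+1))$, so a call in stage $s$ costs $O(\kappa s^4\sqrt{N/\mu_s})$. Using $\mu_{s_*}>1/2$, the total cost is of order
\[
\kappa\sum_{s=1}^{s_*}s^4\Big(\sqrt{N\mu_s}+\sqrt{N/\mu_s}\,\ln\frac{s_*}\eta\Big)
\in O\Big(\kappa\Big[\sqrt{NM}+\sqrt N\,s_*^4\ln\frac{s_*}\eta\Big]\Big),
\]
which is within the stated bound.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:train}}
Each $w_t$ equals $v_{S'}$ for a subset $S'$ of the final stored set $S$, so $\|w\|\le\|v_S\|$. For the remaining claims we assume~\eqref{eq:promise} and first analyze the algorithm without a cap. For the sake of Theorem~\ref{thm:soft}, we use~\eqref{eq:gain} only with its last term halved.

\emph{Number of rounds.} Let $Z=J+\sum_k\omega_k$ be the total weight of the actions, and consider
\[
\Pi=\frac{\|v_S\|^2-\|v_{S_0}\|^2}{B\tau^2}+\frac tJ .
\]
This quantity starts at $0$, never decreases and never exceeds $2$. We show that each round increases it by at least $1/(64Z)$ in expectation, whatever the state at the start of the round.

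Suppose that in this state some $\Probe(k)$ returns an address with probability at least $1/8$. Storing that address increases $\|v_S\|^2$ by at least $\frac12(\rho_k/2)^2$. The expected increase of $\Pi$ is then at least
\[
\frac{\omega_k}{Z}\cdot\frac18\cdot\frac{\rho_k^2}{8B\tau^2}=\frac1{64Z}.
\]
Suppose instead that every probe returns an address with probability below $1/8$. By Hoeffding's inequality, a test then rejects with probability at most $(K+1)e^{-r/32}\le1/2$. The expected increase of $\Pi$ is at least $\frac JZ\cdot\frac12\cdot\frac1J=\frac1{2Z}$.

The expected number of rounds is therefore at most $128Z$. Each action is drawn independently of the past. In expectation, action $k$ is thus performed at most $128\omega_k$ times, and there are at most $128J$ tests.

\emph{Cost.} All thresholds are $\Omega(\tau)$, so the factors $\kappa$ in Lemmas~\ref{lem:search} and~\ref{lem:list} are at most a constant times the present $\kappa$. In particular, $\Probe(k)$ costs $O(\kappa\sqrt{12^kN/B})$. This is $O(\kappa\sqrt N)$ for every $k$, because $m_K>1/12$. Up to a factor $O(\kappa)$, the expected costs are
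\begin{align*}
\text{actions }0,\ldots,K:&\quad\sum_k\frac{B}{4^k}\sqrt{\frac{12^kN}{B}}=\sqrt{NB}\sum_k\Big(\frac{\sqrt{12}}4\Big)^k,\\
\text{tests}:&\quad J(K+1)r\sqrt N,\\
\text{audits}:&\quad\sum_k3^k\Big(\sqrt{Nm_k}+\sqrt N\log^5B\Big)\le\sqrt{NB}\sum_k\Big(\frac3{\sqrt{12}}\Big)^k+2J\sqrt N\log^5B .
\end{align*}
Both series converge. Moreover, $K,r\in O(\log B)$ and $J\le3B^{\log_{12}3}\le3B^{0.45}$. The expected total is therefore $O(\kappa\sqrt{NB})$.

\emph{Accepted vectors have few large losses.} Call a vector $v$ \emph{tame} if
\[
|\{i:\ell_i(v)\ge\rho_k\}|<m_k\qquad\text{for }k=0,\ldots,K .
\]
Since $m_K\le1$, all losses of a tame vector are below $\rho_K$. Stored examples have nonpositive loss under $v_S$. So if $v_S$ is not tame, then some probe returns an address with probability at least $1/2$, and a test accepts with probability at most $e^{-r/8}$. Hence all of $w_1,\ldots,w_J$ are tame, except with probability at most $128Je^{-r/8}\le1/100$.

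\emph{The audits are complete.} Let $v$ be tame. Since $\rho_{j+1}-\rho_j=\rho_j$,
\[
\sum_i(\ell_i(v)-\rho_k)_+\le\sum_{j=k}^{K-1}\rho_j\,|\{i:\ell_i(v)\ge\rho_j\}|
\le\rho_km_k\sum_{j\ge0}6^{-j}=\frac65\rho_km_k .
\]
The left side is convex in $v$, so the same bound holds for any average $w_I$ of tame vectors. Consequently
\begin{equation}
|\{i:\ell_i(w_I)\ge2\rho_k\}|\le\tfrac65m_k .
\label{eq:count}
\end{equation}
As long as the accepted vectors are tame, each audit thus meets the hypothesis of Lemma~\ref{lem:list}. There are at most $3J/2$ audits. Except with a further probability of $1/100$, every audit of a window $I$ of depth $k$ therefore leaves outside $S$ only addresses with $\ell_i(w_I)<4\rho_k$.

\emph{The output has small loss.} Assume that neither of these failures occurs. Fix $i$, and let $b$ be the number of vectors that were accepted while $i\notin S$. Then $\ell_i(w_t)\le0$ for all $t>b$, so $\ell_i(w)\le0$ if $b=0$.

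If $b\ge1$, the ternary expansion of $b-1<3^K$ partitions $\{1,\ldots,b-1\}$ into windows, with at most two of each depth. Each of these windows was audited before $w_b$ was accepted, and $i$ remained outside $S$. A window $I$ of depth $k$ in the partition thus has $\ell_i(w_I)<4\rho_k$, and it has weight $3^{-k}$ in the average $w$. The vector $w_b$ has weight $3^{-K}$, and $\ell_i(w_b)<\rho_K$ because $w_b$ is tame. Since $\ell_i$ is affine,
\[
\ell_i(w)\le\sum_{k=1}^K2\cdot3^{-k}\cdot4\rho_k+3^{-K}\rho_K\le(16+1)\frac{\tau}{20}<\tau .
\]

Each address stored by a probe increases $\|v_S\|^2$ by at least $\rho_0^2/8$, so~\eqref{eq:promise} allows only $O(B)$ of them. By~\eqref{eq:count}, the audits store at most $\sum_{k\ge1}3^k\cdot\frac65m_k\le B$ more.

Finally, cap the number of queries at $50$ times our bound on its expectation. If the cap is reached, return the current $S$ and $w=0$. The query bound then holds on every execution, whether or not~\eqref{eq:promise} is true. When~\eqref{eq:promise} is true, the total failure probability is at most $1/100+1/100+1/50<1/10$.
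\end{proofof}

\begin{proofof}{Lemma~\ref{lem:signs}}
We use an averaged form of the adversary argument of Ambainis~\cite{Amb02}. Defer all measurements, and let $\psi_X$ be the current state of the algorithm on input $X$. Let $a_X(p)$ be the norm of the component of $\psi_X$ that queries position $p$. For a uniformly random $X$, let $p_j$ be the position of the sign in block $j$. Form $X^j$ by reversing this sign and moving it to a uniformly random other position $p_j'$ of the block. The pair $(X,X^j)$ has the same distribution as $(X^j,X)$. Define
\[
W=\sum_{j=1}^q\E\,|\langle\psi_X,\psi_{X^j}\rangle| .
\]
Initially $W=q$, and only queries can change it.

The strings $X$ and $X^j$ differ only at $p_j$ and $p_j'$. With $\mu=1/\sqrt{n-1}$, a query therefore changes the inner product of their states by at most
\[
2a_X(p_j)a_{X^j}(p_j)+2a_X(p_j')a_{X^j}(p_j')
\le\mu\big[a_X(p_j)^2+a_{X^j}(p_j')^2\big]+\frac1\mu\big[a_{X^j}(p_j)^2+a_X(p_j')^2\big].
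\]
By symmetry, the right side has expectation $2\mu\,\E a_X(p_j)^2+2\mu^{-1}\E a_X(p_j')^2$. For every $X$ we have $\sum_ja_X(p_j)^2\le1$, and averaging over the $p_j'$ gives $\sum_j\E a_X(p_j')^2\le1/(n-1)$. A query thus changes $W$ by at most $4\mu$.

Let $d_j=(1-|\langle\psi_X,\psi_{X^j}\rangle|^2)^{1/2}$ be the trace distance between the final states. The two inputs have opposite values of $s_j$, so this sign is guessed correctly with probability at most $(1+\E d_j)/2$. The average of $\E d_j$ over $j$ must therefore be at least $1/5$. The function $\sqrt{1-d^2}$ is concave and decreasing, so at the end $W\le q\sqrt{24/25}\le0.98\,q$. Hence $4\mu T\ge0.02\,q$, as claimed.
\end{proofof}

\end{document}
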